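\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[Compositional Abstractions without Exact Matching]{Compositional Abstractions of Stochastic Hybrid Networks without Exact Matching: Two-Sided Error Bounds for Linear Couplings and Quadratic Storage Functions}
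\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the dissipativity-based compositionality theorem of Awan and Zamani for networks of jump-diffusions. That theorem requires the concrete and abstract interconnection matrices to match exactly, and its error bound adds up the noise constants of all subsystems. For Lipschitz subsystems and interfaces, and storage functions obeying two growth conditions, we weaken exact matching to a range condition and move the mismatch, together with a chosen part of the noise, into a filter. For linear couplings, additive noise and quadratic storage functions, no matching is needed. The peak value of every moment of the state error, started from zero, is then bounded above and below by that of a linear filter, with constants that do not involve the size of the network. If the abstraction is also independent of the concrete noise, the summed constants of that noise are replaced by a quantity that is never larger and can stay bounded as the network grows. The dependence of the resulting mean-square bound on the Lipschitz constant and the decay rate is optimal up to absolute factors. For the noise term, this holds for diffusive coupling on every vertex-transitive graph.
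\end{abstract}

\maketitle

\section{Introduction}

A controller for a large system can be designed on a simpler model, called an abstraction, and carried back to the concrete system by an interface map. The specification then holds for the concrete system up to the distance between the two output trajectories. For a network, one would like to bound this distance from certificates that concern one subsystem at a time.

Dissipativity theory provides such certificates \cite{ZA}. Awan and Zamani \cite[Theorem 4.2]{AZ} treat jump-diffusions with dynamic supply rates. They combine stochastic storage functions $V_i$ of the subsystems, with weights $\mu_i$, under two conditions: a matrix inequality for the interconnection matrix $M$, and the equation
\begin{equation}\label{eq:match}
WMH=\hat W\hat M
\end{equation}
for the abstract interconnection matrix $\hat M$. Their result has two limitations. First, \eqref{eq:match} is rigid: when nodes of a graph are merged, it asks for an equitable partition. Second, the error bound contains the constant $\mathsf c'=\sum_i\mu_i\mathsf c_i$, where $\mathsf c_i$ accounts for the noise of subsystem $i$. This constant grows linearly with the network, however well the coupling damps the noise.

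In this work we address both limitations. Theorem \ref{thm:general} covers nonlinear Lipschitz subsystems and general storage functions, subject to two growth conditions. It weakens \eqref{eq:match} to a range condition and passes the mismatch and a chosen part of the noise through a filter. When nothing is passed to the filter, it gives back the theorem of \cite{AZ} (Remark \ref{rem:source}).

We then determine the size of the error for networks with linear couplings, additive noise and quadratic storage functions. This class includes the one for which \cite{AZ} constructs abstractions, with time-invariant Lipschitz nonlinearities. Here $\hat M$ is arbitrary. Suppose that the state error $e$ starts at zero and that the abstraction is independent of the concrete noise. Theorem \ref{thm:main} then gives
\begin{equation}\label{eq:main}
\frac{\max\{\cG,\cE\}}{16a^2}\ \le\ \sup_{t\ge0}\E|e(t)|^2\ \le\ 78a^3\,\frac{\ell}{\kappa}\,\cG+20a^4\,\frac{\ell^2}{\kappa^2}\,\cE .
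\end{equation}
The numbers $\cG$ and $\cE$ are the mean-square responses of one linear filter, built from the interconnection, to the noise and to the mismatch. The constant $\ell$ is a Lipschitz-type bound for the subsystems, $\kappa$ is the decay rate of the certificate, and $a=1$ for the storage functions constructed in \cite{AZ}.

Theorem \ref{thm:moments} gives two-sided bounds for all moments without the independence assumption. Theorem \ref{thm:sharp} shows that neither power of $\ell/\kappa$ in \eqref{eq:main} can be lowered. On a complete graph with $n$ independently perturbed nodes, our bound is independent of $n$, while that of \cite{AZ} is of order $n$.

\subsection{Related work}
Small-gain conditions for abstractions of jump-diffusions are given in \cite{ZRE}. Discrete-time results appear in \cite{LSZ1,LSZ2} under dissipativity conditions and in \cite{LSZ3} under small-gain conditions. In these papers the noise enters through a weighted sum or a maximum of local constants. The recent work \cite{Sah} compares each subsystem with its noise-free version and then composes the resulting relations. To our knowledge, none of these results gains from the damping of noise by the coupling, or comes with a lower bound on the error.

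The closest work on \eqref{eq:match} is by Smith, Arcak and Zamani \cite[Theorem 4]{SAZ}. For deterministic networks with static supply rates, they allow a residual in \eqref{eq:match}, choose $\hat M$ by least squares, and add an offset to the dissipation inequality. In our second example this offset grows linearly with the network for every $\hat M$. So does the true squared error for the least-squares choice, whereas \eqref{eq:main} certifies a bounded error for another choice.

That coupling suppresses noise is well known. For linear or linearized networks the effect is expressed by Laplacian eigenvalues \cite{BJMP,MZ,TCJ}, and upper bounds for strongly synchronized nonlinear networks are given in \cite{TSP}. Our contribution is to derive it from the certificates of \cite{AZ}, in both directions and with the right dependence on $\ell/\kappa$. Subtracting a linear stochastic convolution from the state is a standard device for dissipative stochastic equations \cite{DZ}. By itself it gives the factor $\ell^2/\kappa^2$ in front of $\cG$. We reach $\ell/\kappa$ by applying the storage function to a conditional mean of the error. The example showing that this is optimal is inspired by entropic repulsion \cite{BEF}.

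\section{Stochastic Hybrid Systems}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $[x_1;\dots;x_N]$ for stacked vectors or matrices, $\diag$ for block diagonal matrices, $\vec1$ for a vector of ones, and $s_+=\max\{s,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Gradients are row vectors. When a subsystem index is dropped, vectors and maps are stacked, and the matrices $W_i,\hat W_i,H_i,Z_i,D_i,C_{2i},P_i$ are arranged block diagonally.

\subsection{Stochastic hybrid systems}
We work on a filtered probability space satisfying the usual conditions. It carries a vector Brownian motion $\mathsf B$ and a vector Poisson process $\mathsf N$ with rates $\lambda=(\lambda_j)$, all components being independent.

\begin{definition}\label{def:shs}
A stochastic hybrid system $\Sigma$ is given by
\[
\dd\xi=f(\xi,\upsilon,\omega)\,\dd t+\sigma(\xi)\,\dd\mathsf B+\rho(\xi)\,\dd\mathsf N,\qquad \zeta_1=h_1(\xi),\qquad \zeta_2=h_2(\xi),
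\]
where $f,\sigma,\rho,h_1,h_2$ are globally Lipschitz. The signals $\upsilon,\zeta_1$ are the external input and output, and $\omega,\zeta_2$ are the internal ones.
\end{definition}

Inputs are progressively measurable with locally integrable paths, and jump coefficients are evaluated at left limits. See \cite{OS} for existence, uniqueness and It\^o's formula. The data of an abstraction $\hat\Sigma$ carry hats. We write all systems with the same $(\mathsf B,\mathsf N)$. This is no restriction, since systems with independent noises are obtained by padding the coefficients with zero columns.

\section{Stochastic Storage Functions}

As in \cite{AZ}, the supply rate is $z^TXz$, where $X$ is symmetric and $z$ is the output of the linear system
\begin{equation}\label{eq:theta}
\dot\theta=A_\theta\theta+B_\theta u_\theta,\quad z=C_\theta\theta+D_\theta u_\theta,\quad
u_\theta=\begin{bmatrix}Ww-\hat W\hat w\\ h_2(x)-H\hat h_2(\hat x)\end{bmatrix}.
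\end{equation}
We let the storage function ignore a chosen part of the dynamics, which will be treated at the level of the network.

\begin{definition}
A nominal model of $\Sigma$ is a triple of globally Lipschitz maps $d(\hat x,\hat u)$, $\sigma^\circ(x,\hat x)$, $\rho^\circ(x,\hat x)$. Its generator acts on $C^2$ functions $V(x,\hat x,\theta)$ by
\begin{align*}
\mathcal L^\circ V={}&\partial_xV\,\big(f(x,u,w)-d(\hat x,\hat u)\big)+\partial_{\hat x}V\,\hat f(\hat x,\hat u,\hat w)+\partial_\theta V\,(A_\theta\theta+B_\theta u_\theta)\\
&+\tfrac12\Tr\big([\sigma^\circ;\hat\sigma]^T\,\partial^2_{(x,\hat x)}V\,[\sigma^\circ;\hat\sigma]\big)
+\sum_j\lambda_j\big(V(x+\rho^\circ_j,\hat x+\hat\rho_j,\theta)-V\big),
\end{align*}
where the index $j$ selects a column. The model $(0,\sigma,\rho)$ is called trivial.
\end{definition}

\begin{definition}\label{def:storage}
Let $k\ge1$. A $C^2$ function $V\ge0$ is a stochastic storage function from $\hat\Sigma$ to a nominal model of $\Sigma$ in the $k$-th moment if, for all $x,\hat x,\theta,\hat u,w,\hat w$,
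\begin{gather}
\alpha(\norm{h_1(x)-\hat h_1(\hat x)}^k)\le V(x,\hat x,\theta),\notag\\
\mathcal L^\circ V\le-\eta(V)+\psi(\norm{\hat u}^k)+z^TXz+\mathsf c.\label{eq:diss}
\end{gather}
Here $u=\mathsf u(x,\hat x,\theta,\hat u)$ for a globally Lipschitz interface $\mathsf u$, the functions $\alpha,\eta\in\mathcal K_\infty$ are convex, $\psi\in\mathcal K_\infty\cup\{0\}$ is concave, and $\mathsf c\ge0$.
\end{definition}

\begin{remark}
A storage function in the sense of \cite[Definition 3.2]{AZ}, with a Lipschitz interface, satisfies Definition \ref{def:storage} for the trivial model. At the other extreme, suppose that $V$ depends on $(x,\hat x)$ through $x-P\hat x$, and take $\sigma^\circ=P\hat\sigma$ and $\rho^\circ=P\hat\rho$. Then the second line of $\mathcal L^\circ V$ vanishes, and the noise contributes nothing to $\mathsf c$.
\end{remark}

The next lemma turns a dissipation inequality into an error bound.

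\begin{lemma}\label{lem:comp}
Let $\eta\in\mathcal K_\infty$ and $\mathsf s\ge0$. Let $v:\R_{\ge0}\to\R_{\ge0}$ be measurable, with
\[
v(t)+\tfrac12\int_s^t\eta(v(\tau))\,\dd\tau\le v(s)+\mathsf s\,(t-s)\qquad(0\le s\le t).
\]
Then $v(t)\le\max\{\beta(v(0),t),\eta^{-1}(4\mathsf s)\}$, where $\beta\in\mathcal{KL}$ is defined by letting $\beta(\cdot,t)$ be the inverse of $y\mapsto y+t\eta(y)/4$.
\end{lemma}

\begin{proof}
Put $v^*=\eta^{-1}(4\mathsf s)$ and suppose that $v(t)>v^*$. Wherever $v>v^*$, one has $\mathsf s-\eta(v)/2\le-\eta(v)/4$. Suppose that $\{s\le t:v(s)\le v^*\}$ is nonempty, with supremum $s^*$. Then $v(t)\le v^*+\mathsf s(s^*-s)$ for every $s$ in this set, and $s\to s^*$ gives a contradiction. Hence $v>v^*$ on $[0,t]$, so $v$ is nonincreasing there and $v(t)+t\eta(v(t))/4\le v(0)$.
\end{proof}

\section{Interconnected Stochastic Hybrid Systems}

\begin{definition}
The interconnection of $\Sigma_1,\dots,\Sigma_N$ through a matrix $M$ is obtained by setting $w=Mh_2(x)$. Its output is $h_1(x)$. The abstractions are interconnected in the same way through a matrix $\hat M$.
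\end{definition}

Let $V_i$, $i=1,\dots,N$, be storage functions as in Definition \ref{def:storage}. Fix $\mu_i>0$ and $\tilde Q\succeq0$, and put
\begin{equation}\label{eq:V}
V=\sum_i\mu_iV_i+\theta^T\tilde Q\theta .
\end{equation}
For $s=[s_1;\dots;s_N]$, feed the $i$-th system \eqref{eq:theta} with $u_{\theta_i}=[(WMs)_i;s_i]$. Denote its output by $z_i$, and the stacked derivatives $\dot\theta_i$ by $\Phi(\theta,s)$. Written as a quadratic form, the matrix inequality of \cite[Theorem 4.2]{AZ} is
\begin{equation}\label{eq:lmi}
\sum_i\mu_iz_i^TX_iz_i+2\theta^T\tilde Q\,\Phi(\theta,s)\le0\qquad\text{for all }\theta,s.
\end{equation}
We use two growth conditions, with constants $q,b\ge0$:
\begin{gather}
\theta^T\tilde Q\theta\le q\sum_i\mu_iV_i,\label{eq:q}\\
\norm{\partial_{x_i}V_i}\,\tau\le\tfrac12\eta_i(V_i)+b\tau^k\qquad\text{for all }i\text{ and }\tau\ge0.\label{eq:grad}
\end{gather}
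The first is automatic for $\tilde Q=0$. The second holds for $k=2$ if the $\eta_i$ are linear and the Hessians $\partial^2_{x_i}V_i$ are bounded, since $\norm{\partial_{x_i}V_i}^2$ is then at most a multiple of $V_i$.

Choose convex $\alpha,\eta_0\in\mathcal K_\infty$ and a concave $\psi\in\mathcal K_\infty\cup\{0\}$ such that
\begin{gather*}
\alpha(\norm{h_1(x)-\hat h_1(\hat x)}^k)\le\sum_i\mu_iV_i,\qquad
\eta_0\Big(\sum_i\mu_iV_i\Big)\le\sum_i\mu_i\eta_i(V_i),\\
\sum_i\mu_i\psi_i(\norm{\hat u_i}^k)\le\psi(\norm{\hat u}^k).
\end{gather*}
Such functions are constructed in the proof of \cite[Theorem 4.2]{AZ}. Put $\eta(s)=\eta_0(s/(1+q))$, $\mathsf c=\sum_i\mu_i\mathsf c_i$ and $|x|_k=(\sum_i\mu_i\norm{x_i}^k)^{1/k}$.

In place of \eqref{eq:match} we ask that
\begin{equation}\label{eq:range}
WMH-\hat W\hat M=W\Delta\qquad\text{for some matrix }\Delta.
\end{equation}
This holds for all $M$ and $\hat M$ if $\operatorname{im}\hat W_i\subseteq\operatorname{im}W_i$ for each $i$. With $u=\mathsf u(x,\hat x,\theta,\hat u)$, we split the drift of the concrete network as $F+\delta$, where
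\[
F=f\big(x,u,Mh_2(x)-\Delta\hat h_2(\hat x)\big)-d(\hat x,\hat u),\qquad \delta=f\big(x,u,Mh_2(x)\big)-F .
\]
Fix any square matrix $A_r$. Let $\ell_r$ be a Lipschitz constant of $x\mapsto F-A_rx$ for $|\cdot|_k$, uniform in the other arguments. We apply the input $\upsilon=\mathsf u(\xi,\hat\xi,\theta,\hat\upsilon)$, where
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\theta&=\Phi\big(\theta,h_2(\xi-r)-H\hat h_2(\hat\xi)\big),\\
\dd r&=\big(A_rr+\delta(\xi,\hat\xi,\theta,\hat\upsilon)\big)\dd t+\big(\sigma(\xi)-\sigma^\circ(\xi-r,\hat\xi)\big)\dd\mathsf B\\
&\qquad+\big(\rho(\xi)-\rho^\circ(\xi-r,\hat\xi)\big)\dd\mathsf N,\qquad r(0)=0.
\end{aligned}
\end{equation}
We call $r$ the residual filter. The closed loop has Lipschitz coefficients, and $\mathcal L$ denotes its generator.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:lmi}--\eqref{eq:range} hold. Then $\cV(x,\hat x,\theta,r)=V(x-r,\hat x,\theta)$ satisfies
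\begin{equation}\label{eq:LV}
\mathcal L\cV\le-\tfrac12\eta(\cV)+\psi(\norm{\hat u}^k)+\mathsf c+b\,\ell_r^k\,|r|_k^k .
\end{equation}
Suppose further that $v_0=\E\cV(0)$, $\bar r=\sup_t(\E|r(t)|_k^k)^{1/k}$ and $\bar u=\sup_t\E\norm{\hat\upsilon(t)}^k$ are finite, and put $\mathsf s=\psi(\bar u)+\mathsf c+b\,\ell_r^k\,\bar r^k$. Then, for all $t\ge0$,
\[
\big(\E\norm{\zeta_1(t)-\hat\zeta_1(t)}^k\big)^{1/k}\le\Big(\alpha^{-1}\big(\max\{\beta(v_0,t),\eta^{-1}(4\mathsf s)\}\big)\Big)^{1/k}+L_h\bar r,
\]
where $\beta$ is as in Lemma \ref{lem:comp} and $L_h$ is a Lipschitz constant of $h_1$ from $|\cdot|_k$ to $\norm{\cdot}$.
\end{theorem}

\begin{proof}
Put $y=\xi-r$ and display only the first argument of $F$. By \eqref{eq:filter},
\[
\dd y=(F(y)+p)\,\dd t+\sigma^\circ(y,\hat\xi)\,\dd\mathsf B+\rho^\circ(y,\hat\xi)\,\dd\mathsf N,\qquad p=F(y+r)-F(y)-A_rr,
\]
and $|p|_k\le\ell_r|r|_k$. Apart from $p$, these are the nominal dynamics at the state $y$, with external input $\mathsf u(y,\hat x,\theta,\hat u)$ and internal input $w^\circ=Mh_2(y)-\Delta\hat h_2(\hat x)$. With $\hat w=\hat M\hat h_2(\hat x)$ and $s=h_2(y)-H\hat h_2(\hat x)$, condition \eqref{eq:range} gives $Ww^\circ-\hat W\hat w=WMs$. Thus $\theta$ is driven exactly as in \eqref{eq:theta}. Evaluating all $V_i$ at $(y_i,\hat x_i,\theta_i)$, we obtain
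\begin{align*}
\mathcal L\cV&=\sum_i\mu_i\big(\mathcal L^\circ V_i+\partial_{x_i}V_i\,p_i\big)+2\theta^T\tilde Q\,\Phi(\theta,s)\\
&\le-\sum_i\mu_i\eta_i(V_i)+\psi(\norm{\hat u}^k)+\mathsf c+\sum_i\mu_i\,\partial_{x_i}V_i\,p_i
\end{align*}
from \eqref{eq:diss} and \eqref{eq:lmi}. By \eqref{eq:grad}, the last sum is at most $\frac12\sum_i\mu_i\eta_i(V_i)+b|p|_k^k$. By \eqref{eq:q}, $\sum_i\mu_i\eta_i(V_i)\ge\eta(\cV)$. This proves \eqref{eq:LV}.

Apply It\^o's formula on $[s,t]$ along a localizing sequence. Fatou's lemma, monotone convergence and Jensen's inequality for $\eta$ and $\psi$ show that $v(t)=\E\cV(t)$ is finite and satisfies the hypothesis of Lemma \ref{lem:comp}. Jensen's inequality also gives $\alpha(\E\norm{h_1(y)-\hat h_1(\hat\xi)}^k)\le v(t)$. Since $\norm{h_1(\xi)-h_1(y)}\le L_h|r|_k$, Minkowski's inequality completes the proof.
\end{proof}

\begin{remark}\label{rem:source}
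For trivial nominal models and $\Delta=0$, one has $r\equiv0$ and $p=0$. Condition \eqref{eq:grad} and the factor $\frac12$ are then unnecessary, and \eqref{eq:LV} is the conclusion of \cite[Theorem 4.2]{AZ}. Condition \eqref{eq:q} is not stated there, but the last step of that proof needs some such condition. Indeed, append to $\theta_1$ a constant state that enters neither $V_1$ nor $z_1$, and give it weight one in $\tilde Q$. This preserves \eqref{eq:lmi} and $\mathcal LV$, while $V$ becomes arbitrarily large.
\end{remark}

\begin{remark}
If the interface does not depend on $\theta$, then \eqref{eq:filter} serves only in the analysis, and the controller needs no access to the noise. The matrix $A_r$ should contain the linear part of the coupling, so that this part does not enter $\ell_r$.
\end{remark}

\section{A Class of Stochastic Hybrid Systems}\label{sec:class}

We now consider concrete subsystems with linear couplings and additive noise,
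\[
\dd\xi_i=\big(f^0_i(\xi_i,\upsilon_i)+D_i\omega_i\big)\dd t+\dd\cM_i,\qquad\zeta_{2i}=C_{2i}\xi_i .
\]
Here $\cM(t)=G\mathsf B(t)+R(\mathsf N(t)-\lambda t)$, so the mean effect of the jumps is included in $f^0$. The covariance of $\cM(1)$ is $\Gamma=GG^T+R\,\diag(\lambda)R^T$. The abstractions are any systems as in Definition \ref{def:shs}, and $\hat M$ is arbitrary.

Fix matrices $P_i$ and Lipschitz interfaces $\mathsf u_i(x_i,\hat x_i,\hat u_i)$. Put $\bar f_i(x_i,\hat x_i,\hat u_i)=f_i^0(x_i,\mathsf u_i(x_i,\hat x_i,\hat u_i))$ and
\[
g_i(e_i,\hat x_i,\hat u_i)=\bar f_i(P_i\hat x_i+e_i,\hat x_i,\hat u_i)-\bar f_i(P_i\hat x_i,\hat x_i,\hat u_i),\qquad J=DMC_2 .
\]
We omit the last two arguments of $g$, and note that $g(0)=0$. The state error $e=\xi-P\hat\xi$ satisfies
\begin{equation}\label{eq:error}
\begin{aligned}
\dd e&=(Je+g(e))\,\dd t+\dd\cR+\dd\cM,\\
\dd\cR&=\big(\bar f(P\hat\xi,\hat\xi,\hat\upsilon)+JP\hat\xi\big)\dd t-P\,\dd\hat\xi .
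\end{aligned}
\end{equation}
The mismatch $\cR$ is determined by the abstract state and input.

\subsection{Stochastic storage function}
Let $D_i=Z_iW_i$. Let $V_i(e_i,\theta_i)\ge0$ be a quadratic form with $V_i(e_i,0)=e_i^TS_ie_i=:|e_i|^2$, where $S_i\succ0$. Cross terms between $e_i$ and $\theta_i$ are allowed. For $\kappa_0>0$ and $u_{\theta_i}=[v_i;C_{2i}e_i]$, define the quadratic form
\[
\Psi_i(e_i,\theta_i,v_i)=\partial_{e_i}V_i\,Z_iv_i+\partial_{\theta_i}V_i\,(A_{\theta_i}\theta_i+B_{\theta_i}u_{\theta_i})+2\kappa_0V_i-z_i^TX_iz_i .
\]

\begin{assumption}\label{ass}
Conditions \eqref{eq:lmi} and \eqref{eq:q} hold, and for all $i$ and all arguments,
\begin{equation}\label{eq:local}
\partial_{e_i}V_i\,g_i(e_i)+\Psi_i(e_i,\theta_i,v_i)\le0 .
\end{equation}
\end{assumption}

Inequality \eqref{eq:local} is the dissipation inequality for the drift of the error. Put $\kappa=\kappa_0/(1+q)$. We assume throughout that $a\ge1$ and $\ell\ge\kappa$ are constants such that, for all $i$,
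\begin{equation}\label{eq:const}
|e_i|^2\le a^2V_i(e_i,\theta_i),\quad|g_i(e_i)-g_i(e_i')|\le\ell|e_i-e_i'|,\quad\Psi_i(e_i,0,0)\ge-2\ell|e_i|^2 .
\end{equation}
Each of these conditions concerns a single subsystem, and the last two hold for all large $\ell$. Let $S=\diag(\mu_iS_i)$ and $|e|^2=e^TSe$, and let $V$ be given by \eqref{eq:V}. Then \eqref{eq:const} and the Cauchy--Schwarz inequality for $V$ give
\begin{equation}\label{eq:cs}
|e|\le a\sqrt{V(e,\theta)},\qquad|\partial_eV(e,\theta)\,p|\le2\sqrt{V(e,\theta)}\,|p| .
\end{equation}

\begin{remark}
Consider the systems and interfaces of \cite[Section 5]{AZ}, with a time-invariant Lipschitz nonlinearity $\varphi$. In the notation used there,
\[
g(e)=(A+BK)e+(BL_1+E)\,\delta\varphi,\qquad\delta\varphi=\varphi(FP\hat x+Fe)-\varphi(FP\hat x).
\]
Evaluate the matrix inequality of \cite[Assumption 5.1]{AZ} at $[e;v;\delta\varphi;0]$ and use the incremental quadratic constraint. Evaluate \eqref{eq:lmi} at $\theta=0$. This yields Assumption \ref{ass} for $V_i=|e_i|^2$ and $z_i=D_{\theta_i}u_{\theta_i}$, with $a=1$, $q=0$ and $2\kappa=\min_i\hat\kappa_i$. The sign condition $D_2^TXD_2\preceq0$ of \cite{AZ} gives $\Psi_i(e_i,0,0)\ge0$.

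Our results therefore apply to that class without \eqref{eq:match} and without the matrix equations of \cite[Theorem 5.4]{AZ}. If $\hat C_1=C_1P$, the output error is $C_1e$. Upper bounds on $e$ then pass to the output, and lower bounds do so when $C_1$ is injective.
\end{remark}

The key observation is that the mean of a random error satisfies the dissipation inequality, up to a term of the size of its variance.

\begin{lemma}\label{lem:mean}
Let Assumption \ref{ass} hold. For all fixed $\theta,\hat x,\hat u$ and every square-integrable random vector $y$ with mean $m$,
\begin{equation}\label{eq:mean}
\begin{aligned}
\partial_eV(m,\theta)\big(Jm+\E g(y)\big)+\partial_\theta V(m,\theta)\,\Phi(\theta,C_2m)\qquad&\\
\le-2\kappa V(m,\theta)+4\ell\,\E|y-m|^2 .&
\end{aligned}
\end{equation}
Moreover, $|\ee^{Jt}x|\le a\,\ee^{a\ell t}|x|$ for all $x$ and $t\ge0$.
\end{lemma}

\begin{proof}
Put $\tilde y=y-m$. We apply \eqref{eq:local} at the random point $y_i$, but with the deterministic input $v=WMC_2m$. Since $V_i$ and $\Psi_i$ are quadratic and $\E\tilde y=0$,
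\begin{align*}
\E\big[\partial_{e_i}V_i(y_i,\theta_i)g_i(y_i)\big]&=\partial_{e_i}V_i(m_i,\theta_i)\,\E g_i(y_i)+2\,\E\big[\tilde y_i^TS_i(g_i(y_i)-g_i(m_i))\big],\\
\E\Psi_i(y_i,\theta_i,v_i)&=\Psi_i(m_i,\theta_i,v_i)+\E\Psi_i(\tilde y_i,0,0).
\end{align*}
By \eqref{eq:const}, the last term in each line is at least $-2\ell\,\E|\tilde y_i|^2$. Hence
\[
\partial_{e_i}V_i(m_i,\theta_i)\,\E g_i(y_i)+\Psi_i(m_i,\theta_i,v_i)\le4\ell\,\E|\tilde y_i|^2 .
\]
Sum with the weights $\mu_i$, and use $Zv=Jm$, \eqref{eq:lmi} and \eqref{eq:q}. This gives \eqref{eq:mean}.

For the last claim, take the deterministic vector $y=\ee^{Jt}x$, and let $\dot\theta=\Phi(\theta,C_2y)$ with $\theta(0)=0$. By \eqref{eq:mean} and \eqref{eq:cs}, $\dot V\le-\partial_eV\,g(y)\le2a\ell V$. Thus $|y|\le a\sqrt V\le a\,\ee^{a\ell t}|x|$.
\end{proof}

\subsection{Two-sided error bounds}
Put $\nu=2a\ell$ and $A_r=J-\nu I$, so that $|\ee^{A_rt}x|\le a\,\ee^{-a\ell t}|x|$. We pass the whole mismatch and the whole noise to the residual filter. Thus $r=r_\cR+r_\cM$, where
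\[
\dd r_\cR=A_rr_\cR\,\dd t+\dd\cR,\qquad\dd r_\cM=A_rr_\cM\,\dd t+\dd\cM,\qquad r_\cR(0)=r_\cM(0)=0 .
\]
For a process $y$, write $[y]_k=\sup_{t\ge0}(\E|y(t)|^k)^{1/k}$.

\begin{theorem}\label{thm:moments}
Let Assumption \ref{ass} hold and let $e(0)=0$. For every $\hat M$, every input $\hat\upsilon$ and every $k\ge1$,
\[
\frac1{4a}\,[r]_k\le[e]_k\le4a^2\,\frac\ell\kappa\,[r]_k .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:error}, $y=e-r$ is absolutely continuous, starts at zero, and satisfies
\[
\dot y=Jy+g(y)+\big(g(y+r)-g(y)+\nu r\big)=A_ry+\big(g(e)+\nu e\big).
\]
The two bracketed terms have norms at most $3a\ell|r|$ and $3a\ell|e|$, respectively.

Let $\dot\theta=\Phi(\theta,C_2y)$ with $\theta(0)=0$. On each path, the first expression for $\dot y$, the deterministic case of \eqref{eq:mean}, and \eqref{eq:cs} give $\dot V\le-2\kappa V+6a\ell|r|\sqrt V$. Therefore
\[
|y(t)|\le3a^2\ell\int_0^t\ee^{-\kappa(t-s)}|r(s)|\,\dd s .
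\]
The second expression and variation of constants give
\[
|y(t)|\le3a^2\ell\int_0^t\ee^{-a\ell(t-s)}|e(s)|\,\dd s .
\]
By Minkowski's inequality, $[e]_k\le(1+3a^2\ell/\kappa)[r]_k$ and $[r]_k\le(1+3a)[e]_k$.
\end{proof}

For $k=2$, this upper bound multiplies the mean square of $r$ by $\ell^2/\kappa^2$. We now show that the noise costs only $\ell/\kappa$. Define
\begin{gather*}
\cN(T)=\int_0^T\Tr\big(S\ee^{Js}\Gamma\ee^{J^Ts}\big)\dd s,\qquad
\mathsf c^\star=\inf_{T>0}\ \ee^{10a\ell T}\,\frac{\cN(T)}T,\\
\cG=[r_\cM]_2^2=\int_0^\infty\Tr\big(S\ee^{A_rs}\Gamma\ee^{A_r^Ts}\big)\dd s,\qquad\cE=[r_\cR]_2^2 .
\end{gather*}
The number $\cG$ is computed from one Lyapunov equation. We have $\cN(T)\le\ee^{4a\ell T}\cG$. Letting $T\to0$, and taking $T=1/(14a\ell)$, we obtain
\begin{equation}\label{eq:cstar}
\mathsf c^\star\le\min\{\Tr(S\Gamma),\ 39a\ell\,\cG\}.
\end{equation}
Here $\Tr(S\Gamma)$ is the contribution of the diffusion and jump variances of the concrete subsystems to the constant $\mathsf c'$ of \cite{AZ}.

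\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $(\xi(0),\hat\xi,\hat\upsilon)$ be independent of $\cM$. For every $\hat M$, every $0<\kappa'<\kappa$ and every $t\ge0$,
\begin{equation}\label{eq:upper}
\E|e(t)-r_\cR(t)|^2\le a^2\Big(\ee^{-2\kappa't}\,\E|e(0)|^2+\frac{\mathsf c^\star}{2\kappa'}+\frac{9a^2\ell^2}{4\kappa'(\kappa-\kappa')}\,\cE\Big).
\end{equation}
If $\dd\cR=0$, this holds for $\kappa'=\kappa$ without the last term. If $e(0)=0$, the two-sided bound \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The process $y=e-r_\cR$ satisfies
\begin{equation}\label{eq:y}
\dd y=\big(Jy+g(y+r_\cR)+\nu r_\cR\big)\dd t+\dd\cM,\qquad y(0)=e(0).
\end{equation}
This is an ordinary differential equation for $y-\cM$ and can be solved path by path. By independence, we may therefore fix a realization of $(\xi(0),\hat\xi,\hat\upsilon)$ and average over it at the end. Then $r_\cR$ and the time-dependent map $g$ are deterministic.

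Fix $t,T>0$ and a grid $0=t_0<t_1<\dots<t_n=t$ whose steps equal $T$, except that the first may be shorter. Let $\E_j$ denote conditional expectation given the path of $\cM$ up to time $t_j$. Define
\[
m(s)=\E_jy(s)\quad(t_j\le s<t_{j+1}),\qquad m(t)=y(t),
\]
and let $\dot\theta=\Phi(\theta,C_2m)$ with $\theta(0)=0$. On $[t_j,t_{j+1}]$, the process $\theta$ is determined by the noise up to time $t_j$.

We first bound the conditional variance. Let $y^0$ solve \eqref{eq:y} without $\dd\cM$ on $[t_j,t_{j+1}]$, starting from $y(t_j)$. Then
\[
y(s)-y^0(s)=\int_{t_j}^s\ee^{J(s-\tau)}\dd\cM(\tau)+\int_{t_j}^s\ee^{J(s-\tau)}\big(g(y+r_\cR)-g(y^0+r_\cR)\big)\dd\tau .
\]
By It\^o's isometry and Lemma \ref{lem:mean}, the function $\chi(s)=(\E_j|y(s)-y^0(s)|^2)^{1/2}$ satisfies
\[
\chi(s)\le\sqrt{\cN(T)}+a\ell\int_{t_j}^s\ee^{a\ell(s-\tau)}\chi(\tau)\,\dd\tau .
\]
Gronwall's inequality for $\ee^{-a\ell(s-t_j)}\chi(s)$ gives $\chi\le\ee^{2a\ell T}\sqrt{\cN(T)}$. Since the conditional mean minimizes the mean-square distance,
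\begin{equation}\label{eq:var}
\E_j|y(s)-\E_jy(s)|^2\le\mathsf v:=\ee^{4a\ell T}\cN(T)\qquad(t_j\le s\le t_{j+1}).
\end{equation}

Next we follow $V(m,\theta)$ between grid points. There \eqref{eq:y} gives $\dot m=Jm+\E_jg(y)+p$ with $|p|\le3a\ell|r_\cR|$. Apply \eqref{eq:mean} to the conditional law of $y(s)$. With \eqref{eq:cs}, \eqref{eq:var} and Young's inequality, we get
\begin{align*}
\frac{\dd}{\dd s}V(m,\theta)&\le-2\kappa V+4\ell\mathsf v+6a\ell|r_\cR|\sqrt V\\
&\le-2\kappa'V+4\ell\mathsf v+\frac{9a^2\ell^2}{2(\kappa-\kappa')}|r_\cR|^2 .
\end{align*}
If $\dd\cR=0$, we use the first line only.

At $t_{j+1}$, the process $m$ jumps from $\E_jy(t_{j+1})$ to $y(t_{j+1})$, while $\theta$ is continuous. The jump has conditional mean zero and $V$ is quadratic. Hence $\E V(m,\theta)$ increases by the mean square of the jump, which is at most $\mathsf v$ by \eqref{eq:var}. After discounting to time $t$, the jumps and the term $4\ell\mathsf v$ contribute at most
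\[
\mathsf v\sum_{j\ge0}\ee^{-2\kappa'jT}+\frac{4\ell\mathsf v}{2\kappa'}\le\frac{\mathsf v}{2\kappa'T}\,(1+2\kappa'T+4\ell T)\le\frac{\ee^{10a\ell T}\cN(T)}{2\kappa'T}.
\]
Here we used $(1-\ee^{-x})^{-1}\le1+1/x$ and $\kappa'\le\ell$. Consequently,
\begin{align*}
\E V(y(t),\theta(t))\le{}&\ee^{-2\kappa't}|e(0)|^2+\frac{\ee^{10a\ell T}\cN(T)}{2\kappa'T}\\
&+\frac{9a^2\ell^2}{2(\kappa-\kappa')}\int_0^t\ee^{-2\kappa'(t-s)}|r_\cR(s)|^2\dd s .
\end{align*}
Use $|y|^2\le a^2V$, average over the fixed realization, and minimize over $T$. This proves \eqref{eq:upper}.

Now let $e(0)=0$. The upper bound in \eqref{eq:main} follows from \eqref{eq:upper} with $\kappa'=\kappa/2$, from \eqref{eq:cstar}, and from $|e|^2\le2|y|^2+2|r_\cR|^2$. For the lower bound, $r_\cM$ is centered and independent of $r_\cR$, so $\E|r(t)|^2=\E|r_\cR(t)|^2+\E|r_\cM(t)|^2$. Thus $[r]_2^2\ge\max\{\cG,\cE\}$, and Theorem \ref{thm:moments} applies.
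\end{proof}

The independence assumption holds when the abstraction has its own noise, or none, and its controller reads only the abstract state.

\subsection{Optimality of the bounds}
The two sides of \eqref{eq:main} differ by powers of $\ell/\kappa$. The next theorem shows that these powers are attained.

\begin{theorem}\label{thm:sharp}
Let $\ell\ge3\kappa>0$. There are networks with planar subsystems that satisfy Assumption \ref{ass} and \eqref{eq:const} with these constants, with $a=1$, $S=I$, $e(0)=0$ and deterministic abstractions, and that have the following properties.
\begin{enumerate}
\item[(i)] Let $L$ be the Laplacian of any undirected graph with $N$ vertices and nonnegative weights, and put $Y=(\ell I+L)^{-1}$. There is such a network with $M=-L\otimes I_2$, $\Gamma=2I$, $\dd\cR=0$ and
\begin{equation}\label{eq:sharp}
\lim_{t\to\infty}\E|e(t)|^2\ge\frac{\ell}{48\kappa N}\Big(\sum_{i=1}^N\sqrt{Y_{ii}}\Big)^2 .
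\end{equation}
If the weighted graph is vertex-transitive, the right-hand side is at least $\ell\cG/(96\kappa)$.
\item[(ii)] There is such a network without noise, with $0<\cE<\infty$ and $\lim_{t\to\infty}|e(t)|^2\ge\ell^2\cE/(4\kappa^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we take $V_i=\norm{e_i}^2$, $\mu_i=1$, $P_i=D_i=W_i=C_{2i}=I_2$ and the static supply rate $2v_i^Te_i$. Then $\Psi_i=2\kappa\norm{e_i}^2$, and \eqref{eq:lmi} holds whenever $M=M^T\preceq0$.

(i) Put $\beta=(\ell-\kappa)/2\ge\ell/3$ and $\epsilon=\sqrt{\kappa/\beta}\le1$, and define
\[
U(p,v)=\frac\kappa2(p^2+v^2)+\frac\beta2\big((v-\epsilon p)_+^2+(-v-\epsilon p)_+^2\big).
\]
The gradient of $U$ is Lipschitz and vanishes at the origin. Almost everywhere,
\[
\kappa I\preceq\nabla^2U\preceq\kappa I+2\beta\,\diag(\epsilon^2,1)\preceq\ell I .
\]
Let $\dd\xi_i=(-\nabla U(\xi_i)^T+\omega_i)\dd t+\sqrt2\,\dd\mathsf B_i$, with independent planar Brownian motions $\mathsf B_i$. The abstraction is the same network without noise, and both start at zero. Then \eqref{eq:local} and \eqref{eq:const} hold, $\dd\cR=0$, and $e=\xi$.

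The process $\xi$ is the Langevin diffusion of the strongly convex potential $\cH(x)=\sum_iU(x_i)+\frac12x^T(L\otimes I_2)x$. By synchronous coupling, its second moment converges to that of the invariant law, whose density is proportional to $\ee^{-\cH}$. Below, expectations refer to this law, and $x_i=(p_i,v_i)$. The law has Gaussian tails, so $\E[\partial_h\phi]=\E[\phi\,\partial_h\cH]$ for every direction $h$ and every Lipschitz function $\phi$.

We first bound $\E|v_i|$ from below by the argument of the Cram\'er--Rao inequality. Let $h$ be the $i$-th column of $Y$ divided by $Y_{ii}$, regarded as a direction in the variables $v$. Then $h_i=1$ and
\[
\E[(\partial_h\cH)^2]=\E[\partial_h^2\cH]\le h^T(\ell I+L)h=1/Y_{ii}.
\]
Taking for $\phi$ the truncation of $v_i$ to $[-\tau,\tau]$ gives $\mathbb P(|v_i|<\tau)\le\tau/\sqrt{Y_{ii}}$. Integration over $0\le\tau\le\sqrt{Y_{ii}}$ yields $\E|v_i|\ge\frac12\sqrt{Y_{ii}}$.

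These fluctuations displace the mean of $p$. Since $(v-\epsilon p)_++(-v-\epsilon p)_+\ge|v|-\epsilon p$, we have
\[
\partial_pU\le2\kappa p-\sqrt{\beta\kappa}\,|v| .
\]
Moreover, $\sum_i\E\,\partial_pU(x_i)=\sum_i\E\,\partial_{p_i}\cH=0$, because $\vec1^{\,T}L=0$. Hence
\[
\E\sum_ip_i\ge\frac14\sqrt{\frac\beta\kappa}\,\sum_i\sqrt{Y_{ii}} .
\]
Together with $\E\norm{x}^2\ge(\E\sum_ip_i)^2/N$, this proves \eqref{eq:sharp}. On a vertex-transitive graph all $Y_{ii}$ are equal, so the right-hand side is $\ell\,\Tr(Y)/(48\kappa)$. Finally, $\cG=2\Tr((2\ell I+L)^{-1})\le2\Tr(Y)$.

(ii) Identify $\R^2$ with $\mathbb C$, and put $\varpi=\sqrt{\ell^2-\kappa^2}$ and $\gamma=\ell^2/(2\kappa)$. Consider
\begin{align*}
\dot\xi_1&=(-\kappa+\mathrm i\varpi)\xi_1+2\gamma+\omega_1,&\omega_1&=\gamma(\xi_2-\xi_1),\\
\dot\xi_2&=(-\kappa-\mathrm i\varpi)\xi_2-2\gamma+\omega_2,&\omega_2&=\gamma(\xi_1-\xi_2),
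\end{align*}
with $\xi(0)=0$ and an abstraction that stays at zero. Then \eqref{eq:local} and \eqref{eq:const} hold. We have $r_\cR=[\varrho;-\varrho]$ with $\dot\varrho=-(2\gamma+\nu)\varrho+2\gamma$, so $0<\cE\le2$. The state converges to the equilibrium, at which $\xi_1-\xi_2=1$ and $\xi_1+\xi_2=\mathrm i\varpi/\kappa$. There $|e|^2=\ell^2/(2\kappa^2)$.
\end{proof}

\begin{remark}
Since $Y_{ii}\ge1/(\ell+L_{ii})$, the right-hand side of \eqref{eq:sharp} is at least $N/(96\kappa)$ on any graph once $\ell\ge\max_iL_{ii}$. The bound from \cite{AZ} is $\mathsf c'/(2\kappa)=2N/\kappa$. For these certificates, the sum $\mathsf c'$ therefore cannot be improved by more than an absolute factor without further local information, such as $\ell$.
\end{remark}

\section{Examples}

Both examples are variants of \cite[Example 1]{AZ}. They consist of $n$ scalar nodes
\[
\dd\xi^j=(\sin\xi^j+\upsilon^j+\omega^j)\,\dd t+\dd\cM^j,\qquad\omega=-L\xi,
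\]
where $L$ is a graph Laplacian. The noises $\cM^j$ are independent, may contain jumps, and have $\Gamma=\varsigma^2I$. Each subsystem is a group of nodes, abstracted by $\dot{\hat\xi}_i=\sin\hat\xi_i+\hat\upsilon_i+\hat\omega_i$. We take $P_i=\vec1$ and $\mathsf u_i=\vec1\hat u_i-2(x_i-\vec1\hat x_i)$. The abstract trajectory is deterministic and $e(0)=0$.

The components of $g$ have slopes in $[-3,-1]$. Assumption \ref{ass} and \eqref{eq:const} thus hold with $V_i=\norm{e_i}^2$, $\mu_i=1$, the supply rate $2v_i^Te_i$, $a=\kappa=1$ and $\ell=3$. Moreover,
\[
\dd\cR=-(LP+P\hat M)\hat\xi\,\dd t,\qquad\cG=\frac{\varsigma^2}2\,\Tr\big((6I+L)^{-1}\big).
\]

\subsection{Example 1}
Let $L=nI-\vec1\vec1^{\,T}$ be the Laplacian of the complete graph. For any grouping there is an $\hat M$ with $LP+P\hat M=0$. The simulation function of \cite{AZ} then gives $\E\norm{e(t)}^2\le n\varsigma^2/2$.

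The eigenvalues of $L$ are $0$ and $n$, so $\cN(T)\le\varsigma^2(T+\frac12)$. The choice $T=1/30$ gives $\mathsf c^\star\le44\varsigma^2$. For the same abstraction and the same interface, Theorem \ref{thm:main} yields
\[
\E\norm{e(t)}^2\le22\varsigma^2\qquad\text{for all }t\text{ and all }n .
\]

\subsection{Example 2}
Take two complete graphs with $m\ge2$ nodes each and unit weights, and join them by one edge of weight $m$. The two cliques are the subsystems. Let $b$ be the incidence vector of the joining edge, with its entry $+1$ in the first clique, and let $p=[\vec1;-\vec1]$. Then
\[
Lp=2mb,\qquad Lb=3mb-p .
\]
Since $b\notin\operatorname{im}P$, no $\hat M$ satisfies the matching condition $LP+P\hat M=0$.

An offset in the dissipation inequality for $\norm e^2$, as in \cite{SAZ}, must grow with $m$ even without noise. To see this, let $\hat x_1-\hat x_2=1$ and $e=-b'/6$, where $b'=b-p/m$. We have $P^Tb'=0$, $b'^Tb=\norm{b'}^2\in[1,2]$ and $b'^TLb'\le3m\norm{b'}^2$. For every $\hat M$, the derivative of $\norm e^2$ along the drift is therefore at least
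\[
\Big(\frac m3-\frac m6-\frac16\Big)\norm{b'}^2\ge\frac{m-1}6 .
\]

Now let $\hat\omega_1=-\hat\omega_2=-\gamma\hat d$, where $\hat d=\hat\xi_1-\hat\xi_2$. Then
\[
\dd\cR=\Big(-\tfrac13Lb+\big(\gamma-\tfrac13\big)p\Big)\hat d\,\dd t .
\]
The span of $b$ and $p$ is invariant under $L$, so $b$ is a sum of at most two orthogonal eigenvectors. It follows that $\int_0^\infty\norm{\ee^{A_rt}Lb}\,\dd t\le\sqrt2\norm b=2$. Also, all but two eigenvalues of $L$ are at least $m$, so $\cG\le7\varsigma^2/6$.

For $\gamma=1/3$ we get $\cE\le\frac49\sup_t|\hat d(t)|^2$, and \eqref{eq:main} gives
\[
\sup_t\E\norm{e(t)}^2\le273\,\varsigma^2+80\sup_t|\hat d(t)|^2\qquad\text{for all }m .
\]
The least-squares rule of \cite{SAZ} selects $\hat M=-(P^TP)^{-1}P^TLP$, that is, $\gamma=1$. Hold the abstraction at a constant state with $\hat d=1$. Since $p^TLp=2\norm p^2$, Jensen's inequality gives $\norm{(6I+L)^{-1}p}\ge\norm p/8$, and hence $\sqrt\cE\ge\sqrt{2m}/12-2/3$. By the lower bound in \eqref{eq:main}, the true squared error of that abstraction grows at least linearly in $m$.

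\end{document}
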